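# Sharp Uniform Strong Convergence of Kernel-Type Estimators under $m$-LENQD Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ba, Feng, Shi and Lyu (2026) state the uniform strong rates $\sqrt{\log n/n}+h^2$ and $\sqrt{\log n/(nh^2)}+h^2$ for kernel distribution and density estimators based on $m$-linearly extended negative quadrant dependent ($m$-LENQD) samples. We prove these rates with best possible constants, uniformly in the bandwidth, imposing the quadrant inequalities only on counts of observations below a level. It suffices that the dominating constant satisfy $M<2$, and this threshold is exact. For stationary sequences, every finite $M$ is allowed under a weak law of large numbers. We also show that the $m$-LENQD hypothesis alone does not give the stated rates. For $M>1$ it does not imply consistency. For $M=1$, under mild conditions, the worst-case stochastic errors are $(nh)^{-1/2}$ and $(nh^3)^{-1/2}$ up to logarithms. Applications to the hazard rate and the mode are included.

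**Keywords:** $m$-LENQD; kernel-type estimator; exponential inequality; optimal constant.

## 1 Introduction

Kernel estimators are often applied to dependent data, so it matters which dependence conditions control their uniform error. Let $X_1,X_2,\dots$ have a common distribution function (d.f.) $F$ with density $f$. Given a kernel density $k$ with d.f. $K$ and a bandwidth $h>0$, put
$$F_n(x)=\frac1n\sum_{i=1}^nI(X_i\le x),\qquad \widehat F_{n,h}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \hat f_{n,h}=\widehat F_{n,h}'.$$
For a bandwidth sequence $h_n$ we write $\widehat F_n$ and $\hat f_n$. The supremum norm on $\mathbb R$ is $\|\cdot\|$.

For distribution estimation, Yang (2003) obtained the rate $n^{-1/2}(\log n)^{1/2}\log\log n$ for negatively associated (NA) samples. Cui et al. (2012) considered linearly negative quadrant dependent (LNQD) samples, and Wu et al. (2025) asymptotically almost negatively associated ones. For density estimation under widely orthant dependence, see Li et al. (2018). The work closest to ours is Ba et al. (2026), whose Theorems 1 and 2 assert that, for $m$-LENQD sequences,
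$$\|\widehat F_n-F\|=O\Big(\sqrt{\tfrac{\log n}n}+h_n^2\Big),\qquad \|\hat f_n-f\|=O\Big(\sqrt{\tfrac{\log n}{nh_n^2}}+h_n^2\Big)\quad\text{a.s.}\tag{1.1}$$

The first two definitions below follow Li et al. (2023) and El Alem (2026). Fix an integer $m\ge1$, and call a set of indices *$m$-separated* if its distinct elements differ by at least $m$.

**Definition 1.** A pair $(U,V)$ is extended negative quadrant dependent (ENQD) with constant $M\ge1$ if, for all $x,y$,
$$P(U\le x,V\le y)\le MP(U\le x)P(V\le y),\qquad P(U>x,V>y)\le MP(U>x)P(V>y).$$
For $M=1$ the pair is called NQD.

**Definition 2.** The sequence $\{X_n\}$ is $m$-LENQD with constant $M$ if $(\sum_As_iX_i,\sum_Bs_iX_i)$ is ENQD with constant $M$ whenever $A,B$ are disjoint finite sets, $A\cup B$ is $m$-separated, and the $s_i$ have a common sign. For $m=1$ it is called LENQD, and for $m=M=1$ it is called LNQD.

**Definition 3.** The sequence satisfies $(\mathrm D_M)$ if, for the same sets $A,B$ and every $x$, the counts $\sum_AI(X_i\le x)$ and $\sum_BI(X_i\le x)$ are ENQD with constant $M$.

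The proof of (1.1) in Ba et al. rests on two quoted lemmas. The first says that monotone transformations preserve the $m$-LENQD property, which would imply $(\mathrm D_M)$. The second is a Bernstein inequality with a prefactor linear in $M$. Neither is valid in the generality quoted (see Remark 3). Indeed, applying Definition 1 to one summand at a time costs a factor $M^{n-1}$.

We start from $(\mathrm D_M)$ and prove exponential inequalities that avoid this loss. They give (1.1) with optimal constants, uniformly in the bandwidth. We then determine what Definition 2 alone implies, and finally treat the hazard rate and the mode.

## 2 Assumptions and main results

Write $\tau_n=\sqrt{\log n/n}$. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

- **(H1)** The density $k$ is absolutely continuous, $\kappa=\int|k'|<\infty$, $\int uk(u)\,du=0$ and $\mu_2=\int u^2k(u)\,du<\infty$.
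- **(H2)** The derivatives $f'$ and $f''$ exist and are bounded.
- **(H3)** Condition $(\mathrm D_M)$ holds, together with one of the following:
  - (i) $M<2$;
  - (ii) $\{X_n\}$ is strictly stationary, and $n^{-1}\sum_{i\le n}I(X_{mi}\le x)\to F(x)$ in probability for each $x$.

**Remark 1.** NA, $m$-NA and $m$-dependent sequences satisfy (H3)(i) with $M=1$. The convergence in (ii) holds if $\{X_{mi}\}$ is ergodic. For $m=1$ it is necessary for the consistency of $F_n$. Thus, for $m=1$, a stationary sequence satisfying $(\mathrm D_M)$ obeys the bounds in Theorems 1 and 2 as soon as $F_n$ is consistent at all.

**Theorem 1.** *Assume (H1)–(H3) and let $0<a\le1/2$. Almost surely,*
$$\limsup_n\frac{\|F_n-F\|}{\tau_n}\le\frac{\sqrt m}2,\qquad \limsup_n\sup_{n^{-a}\le h\le1}\frac{\|\widehat F_{n,h}-E\widehat F_{n,h}\|}{\tau_n}\le\sqrt{\frac{ma}2}.$$
*Consequently, almost surely and uniformly in $h\in[n^{-a},1]$,*
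$$\|\widehat F_{n,h}-F\|\le\Big(\sqrt{\frac{ma}2}+o(1)\Big)\sqrt{\frac{\log n}n}+\frac{\mu_2\|f'\|}2h^2.$$

**Theorem 2.** *Under the same assumptions, almost surely,*
$$\limsup_n\sup_{n^{-a}\le h\le1}\frac{h\|\hat f_{n,h}-E\hat f_{n,h}\|}{\tau_n}\le\kappa\sqrt{\frac{ma}2}.$$
*Consequently, almost surely and uniformly in $h\in[n^{-a},1]$,*
$$\|\hat f_{n,h}-f\|\le\Big(\kappa\sqrt{\frac{ma}2}+o(1)\Big)\sqrt{\frac{\log n}{nh^2}}+\frac{\mu_2\|f''\|}2h^2.$$

These constants are best possible for every $m$, every kernel and every density.

**Theorem 3.** *Let $k$ and $f$ satisfy (H1) and (H2), and let $h_n=n^{-a}$ with $0<a<1/2$. There is a sequence with marginal density $f$ that satisfies $(\mathrm D_1)$ and, almost surely,*
$$\limsup_n\frac{\|\widehat F_n-E\widehat F_n\|}{\tau_n}=\sqrt{\frac{ma}2},\qquad \limsup_n\frac{h_n\|\hat f_n-E\hat f_n\|}{\tau_n}=\kappa\sqrt{\frac{ma}2}.$$
*The constant $\sqrt m/2$ in Theorem 1 cannot be lowered either.*

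**Remark 2.** These results compare with earlier work as follows.

(i) Even granting its two lemmas, the argument of Ba et al. gives the constants $6m$ and $6m\kappa$. At their recommended bandwidths ($a=1/4$ and $a=1/6$), we obtain $\sqrt{m/8}$ and $\kappa\sqrt{m/12}$.

(ii) Any data-driven bandwidth in $[n^{-a},1]$ is covered. For independent samples, bounds uniform in the bandwidth were developed by Einmahl and Mason (2005).

(iii) By Theorem 3, the faster density rate $\sqrt{\log(1/h)/(nh)}$ for independent samples (Stute 1982) is not available under (H3).

(iv) Theorems 1 and 2 also hold for $m$-extended negatively dependent sequences with any constant. Their proof uses (H3) only through the bound (A.1) with $\sigma$ omitted, which for such sequences follows directly from the orthant inequalities.

We now turn to Definition 2 itself. Note that an LENQD sequence is $m$-LENQD for every $m$.

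**Theorem 4.** *Assume (H1) and let $M>1$. There are strictly stationary LENQD sequences with constant $M$, whose marginal density is smooth, unimodal and satisfies (H2), of each of the following two kinds.*

*(a) Condition $(\mathrm D_2)$ holds, but for every $h_n\to0$, almost surely $\liminf\|\widehat F_n-F\|>0$ and $\liminf\|\hat f_n-f\|>0$.*

*(b) The sequence is mixing in the sense of ergodic theory, but for $h_n=n^{-a}$ and all $a,\gamma>0$, the variables $n^\gamma\|\widehat F_n-F\|$ are not bounded in probability.*

**Theorem 5.** *Assume (H1).*

*(a) Let $\{X_n\}$ be $m$-LENQD with $M=1$. Then $\|F_n-F\|=O(n^{-1/3}\log^2n)$ a.s. If also (H2) holds, $\int k'^2<\infty$ and $\sup_{x>0}xP(|X_1|>x)<\infty$, then almost surely, uniformly in $0<h\le1$,*
$$\|\widehat F_{n,h}-F\|=O\Big(\frac{\log^3n}{\sqrt{nh}}+h^2\Big),\qquad \|\hat f_{n,h}-f\|=O\Big(\frac{\log^3n}{\sqrt{nh^3}}+h^2\Big).$$

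*(b) Suppose that $h_n\log n\to0$ and $\liminf nh_n^3/\log n>0$. There is an identically distributed LNQD sequence, satisfying (H2) and the tail condition in (a), such that almost surely*
$$\limsup_n\sqrt{\frac{nh_n}{\log n}}\,\|\widehat F_n-F\|>0,\qquad \limsup_n\sqrt{\frac{nh_n^3}{\log n}}\,\|\hat f_n-f\|>0.$$
*For $h_n=(\log n/n)^{1/3}$ it also satisfies $\limsup(n/\log n)^{1/3}\|F_n-F\|>0$ a.s.*

**Remark 3.** Theorem 4(a) shows that the threshold $2$ in (H3)(i) is exact. The centred indicators of that sequence are LENQD with constant $2$ and violate the weak law, so they satisfy no Bernstein inequality. Comparison of Theorems 4 and 5 with Theorem 1 shows that, for $1\le M<2$, monotone transformations need not preserve the LENQD property with constant $M$.

**Remark 4.** Under Definition 2 alone, (1.1) therefore fails for every $M\ge1$. For $M=1$, the exact worst-case exponent for $F_n$ is $1/3$. Under the conditions of Theorem 5(a), with $h_n=n^{-a}$ and $0<a<1/3$, the best exponents are $2/5$ for $\widehat F_n$ (at $a=1/5$) and $2/7$ for $\hat f_n$ (at $a=1/7$).

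## 3 Kernel-type estimators for the hazard rate and mode

### 3.1 Kernel estimator for the hazard rate

Let $r=f/(1-F)$ and $\hat r_n=\hat f_n/(1-\widehat F_n)$. The constant of Theorem 2 carries over to $\hat r_n$.

**Theorem 6.** *Assume (H1)–(H3), $F(d)<1$, and $n^{-a}\le h_n\to0$ with $0<a\le1/2$. Almost surely,*
$$\sup_{x\le d}(1-F(x))|\hat r_n(x)-r(x)|\le\Big(\kappa\sqrt{\frac{ma}2}+o(1)\Big)\sqrt{\frac{\log n}{nh_n^2}}+O(h_n^2).$$

### 3.2 Kernel estimator for the mode

Let $\theta_n$ be any maximiser of $\hat f_n$. The mode bound of Ba et al. is at best $(\log n/n)^{1/6}$. With one more derivative, the classical argument through $\hat f_n'$ (Parzen 1962) gives a faster rate.

**Theorem 7.** *Assume (H1)–(H3), let $k'$ be absolutely continuous with $\int|k''|<\infty$, and let $f'''$ be bounded. Suppose that $f''(\theta)<0$ and $\sup_{|x-\theta|\ge\varepsilon}f(x)<f(\theta)$ for every $\varepsilon>0$. For $h_n=(\log n/n)^{1/8}$,*
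$$|\theta_n-\theta|=O\big((\log n/n)^{1/4}\big)\quad\text{a.s.}$$

## 4 Conclusion

When the quadrant inequalities are imposed on counts, the rates (1.1) hold for $M<2$, and for every $M$ in the stationary, weakly consistent case. We have found their optimal constants under (H3). When the inequalities are imposed only on linear combinations, the worst-case rates are polynomially slower for $M=1$, and consistency can fail for $M>1$.

Two questions are not settled here. The logarithmic factors in the two parts of Theorem 5 do not match. Also, the extremal sequences of Theorem 3 are not claimed to be stationary or NA, so smaller constants may hold in those subclasses.

## Appendix A

We first prove three exponential inequalities, a uniform bound and two finite constructions. The theorems are then deduced from them.

Call a family of Bernoulli($p$) variables $\eta_i$ *admissible* if $(\sum_A\eta_i,\sum_B\eta_i)$ is ENQD with constant $M$ for all disjoint finite $A,B$. The family $1-\eta_i$ is then admissible too. Put
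$$\xi_i=\eta_i-p,\qquad S=\sum_{i\le n}\xi_i,\qquad \sigma^2=ES^2,\qquad b(\lambda)=Ee^{\lambda\xi_1}\ge1.$$
Splitting the index set at random is a device that Bradley (1992) used for variance bounds. The squaring of tail probabilities in the first lemma is in the spirit of Hoffmann-Jørgensen (1974).

**Lemma A.1.** *Let $\eta_1,\dots,\eta_n$ be admissible, $0<\alpha<1$, and $MP(S>u_0)\le\alpha^2$. Then*
$$P(S>u_0+t\sqrt n)\le Ce^{-ct^2},\qquad t\ge0,$$
*where $c,C$ depend only on $M$ and $\alpha$. The same statement holds for $-S$.*

*Proof.* Let $\epsilon_i$ be independent fair signs, independent of $\eta$, and let $R=\sum\epsilon_i\xi_i$. Define $S',R'$ from an independent copy of $\eta$ and the same signs. Given the signs, $(S\pm R)/2$ are centred sums over complementary sets. Applying admissibility and averaging over the signs gives
$$P(S+R>v,\ S-R>v)\le MP(S+R>v,\ S'-R'>v).$$
Hoeffding's inequality, applied given $\eta$, yields $P(\pm R>r)\le e^{-r^2/2n}$. Take $v=u+r$. Since $S$ and $S'$ are independent,
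$$P(S>u+2r)\le MP(S>u)^2+4Me^{-r^2/2n}.$$
Define $r_j$ by $4M^2e^{-r_j^2/2n}=(1-\alpha)\alpha^{2^{j+1}+1}$, and put $u_{j+1}=u_j+2r_j$. Induction gives $MP(S>u_j)\le\alpha^{2^j+1}$. Since $u_j\le u_0+C2^{j/2}\sqrt n$, the lemma follows. ∎

**Lemma A.2.** *For admissible $\eta_1,\dots,\eta_n$ and $|\lambda|\le1$,*
$$Ee^{\lambda S}\le\exp\{C(1+|\lambda|(\sqrt n+\sigma))\}\,b(\lambda)^n.\tag{A.1}$$
*If $M<2$, then $\sigma\le C\sqrt n$. The constants depend only on $M$.*

*Proof.* If $M<2$, apply Lemma A.1 to both tails at a median $u_0$, with $\alpha^2=M/2$. This gives $\sigma^2\le E(S-u_0)^2\le Cn$.

For arbitrary $M$, Chebyshev's inequality allows $u_0=2\sqrt M\sigma$ and $\alpha=1/2$ in both tails. Hence
$$E\exp\{|S|/(\sqrt n+\sigma)\}\le C.\tag{A.2}$$

Integrating the inequalities of Definition 1 shows that an ENQD pair satisfies $Ee^{\lambda(U+V)}\le MEe^{\lambda U}Ee^{\lambda V}$. Let $\eta^{(1)},\dots,\eta^{(L)}$ be independent copies of $\eta$. For any labelling $j:\{1,\dots,n\}\to\{1,\dots,L\}$, using this inequality $L-1$ times gives
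$$Ee^{\lambda\sum\eta_i}\le M^{L-1}E\prod_i\exp\big(\lambda\eta_i^{(j(i))}\big).$$
Averaging over all labellings turns the right side into $M^{L-1}E\prod_i\{1+(e^\lambda-1)\bar\eta_i\}$, where $\bar\eta_i=L^{-1}\sum_j\eta_i^{(j)}$. With $\mu=(e^\lambda-1)/\{1+p(e^\lambda-1)\}$,
$$1+(e^\lambda-1)\bar\eta_i\le\{1+p(e^\lambda-1)\}e^{\mu(\bar\eta_i-p)}.$$
Therefore
$$Ee^{\lambda S}\le M^{L-1}\big(Ee^{\mu S/L}\big)^Lb(\lambda)^n.$$
We have $|\mu|\le e^{|\lambda|}-1\le2|\lambda|$. Choose $L=\max\{1,\lceil|\mu|(\sqrt n+\sigma)\rceil\}$ and use (A.2). ∎

**Lemma A.3.** *Let $\{\eta_i,i\ge1\}$ be admissible and strictly stationary, with $S/n\to0$ in probability. Put $d=\lfloor M\rfloor!$. Then $Ee^{\lambda S}\le e^db(\lambda)^n$ for all $n$ and $|\lambda|\le1$.*

*Proof.* **Step 1: the spectral atoms.** Let $\nu$ be the spectral measure of $\{\xi_i\}$ on the unit circle. For $|\chi|=1$, the mean ergodic theorem gives an $L^2$ limit
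$$Z=\lim_n n^{-1}\sum_{j\le n}\chi^{-j}\xi_j,\qquad E|Z|^2=\nu(\{\chi\}).$$
The variable $Z$ is bounded, and $\chi Z$ has the same law as $Z$ by stationarity. By hypothesis, $\nu(\{1\})=0$.

Suppose that $\nu(\{\chi\})>0$. Let $z_0\ne0$ have maximal modulus in the support of $Z$, and put $W=\operatorname{Re}(Z\bar z_0/|z_0|)$. The weights $\pi_j=\{1+\operatorname{Re}(\chi^{-j}\bar z_0/|z_0|)\}/2$ lie in $[0,1]$, and $2n^{-1}\sum_{j\le n}\pi_j\xi_j\to W$ in $L^2$. Selecting each $j$ independently with probability $\pi_j$ shows that some deterministic set $A_n\subset\{1,\dots,n\}$ satisfies
$$E\Big(\sum_{A_n}\xi_j-\sum_{j\le n}\pi_j\xi_j\Big)^2\le n.$$
Thus $W_n=2n^{-1}\sum_{A_n}\xi_j\to W$ in $L^2$.

If $P(W=|z_0|)<1/M$, then $\limsup MP(W_n>u)<1$ for some $u<|z_0|$. Lemma A.1 then gives $P(W_n>u')\to0$ for every $u'>u$. So $W\le u$ a.s., contradicting the choice of $z_0$. Hence $P(Z=z_0)=P(W=|z_0|)\ge1/M$. All the points $\chi^jz_0$ have this same mass, so $\chi$ has order at most $M$. Every atom of $\nu$ therefore satisfies $\chi^d=1$ and $\chi\ne1$.

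**Step 2: a tensor power argument.** Suppose that $d$ divides $n$, and put $S_t=\sum_{j\le n}\xi_{t+j}$. The spectral measure of $\{S_t\}$ is $|\sum_{j\le n}\chi^j|^2\nu(d\chi)$, which has no atoms by Step 1. By Wiener's lemma, $|\operatorname{Cov}(S_0,S_t)|\to0$ in Cesàro mean.

Fix $L$, and draw $t_1,\dots,t_L$ independently and uniformly from $\{1,\dots,N\}$. With probability tending to one as $N\to\infty$, the $L$ shifted blocks are disjoint and the variance of their total sum is at most $Ln^2+1$. For such shifts use (A.1), and for the others use the bound $e^{Ln}$. Together with Jensen's inequality, this gives, as $N\to\infty$,
$$(Ee^{\lambda S})^L\le E\Big(\frac1N\sum_{t\le N}e^{\lambda S_t}\Big)^L\le e^{Cn\sqrt L}\,b(\lambda)^{nL}+o(1).$$
Let $N\to\infty$, take $L$th roots, and let $L\to\infty$. We obtain $Ee^{\lambda S}\le b(\lambda)^n$. For general $n$, discard fewer than $d$ summands. ∎

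From now on, for an integer interval $I$ and $w\in L^1(\mathbb R)$, write
$$G_n=F_n-F,\qquad \Sigma_I(x)=\sum_{i\in I}\{I(X_i\le x)-F(x)\},\qquad T_h^wG(x)=\int G(x-hu)w(u)\,du.$$
As in Nadaraya (1965) and Ba et al. (2026), integration by parts gives
$$\widehat F_{n,h}-E\widehat F_{n,h}=T_h^kG_n,\qquad h(\hat f_{n,h}-E\hat f_{n,h})=T_h^{k'}G_n.\tag{A.3}$$
Taylor's formula gives
$$\|E\widehat F_{n,h}-F\|\le\tfrac12\mu_2\|f'\|h^2,\qquad \|E\hat f_{n,h}-f\|\le\tfrac12\mu_2\|f''\|h^2.\tag{A.4}$$
An *$L$-grid* consists of points $x_j$ with $F(x_j)=j/L$ for $0<j<L$, together with $\pm\infty$. By monotonicity, $|\Sigma_I(x)|$ exceeds its larger value at the two neighbouring grid points by at most $|I|/L$.

**Lemma A.4.** *Under (H3), for $w\in L^1$ and $a>0$, almost surely*
$$\limsup_n\frac{\|G_n\|}{\tau_n}\le\frac{\sqrt m}2,\qquad \limsup_n\sup_{n^{-a}\le h\le1}\frac{\|T_h^wG_n\|}{\tau_n}\le\|w\|_1\sqrt{\frac{ma}2}.$$

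*Proof.* Assume $\|w\|_1=1$. Let $I\subset[1,2n]$ and $p=F(x)$. Split $I$ into its $m$ residue classes, apply Hölder's inequality, and use Lemma A.2 or A.3 in each class. Since $\log b(\lambda)\le p(1-p)\lambda^2e^{|\lambda|}/2$, we obtain, for $|\lambda|\le1/m$,
$$\log Ee^{\lambda\Sigma_I(x)}\le C(1+|\lambda|\sqrt n)+\tfrac m2\lambda^2e^{m|\lambda|}|I|p(1-p).$$
Fix $t,v>0$ and take $\lambda=\pm t\tau_n/(mv)$. Uniformly over $I$ and $x$ with $|I|p(1-p)\le vn$,
$$P(|\Sigma_I(x)|>tn\tau_n)\le n^{-t^2/(2mv)+o(1)}.\tag{A.5}$$
By Jensen's inequality for the probability measure $|w(u)|\,du$, the same bound with $v=1/4$ holds for $nT_h^wG_n(x)$, uniformly in $x$ and $h$.

Fix $\varepsilon>0$. Apply (A.5) with $v=\varepsilon$ and $t=4\sqrt{m\varepsilon}$ to the eligible intervals and points of an $n$-grid. There are $O(n^3)$ events, each of probability at most $n^{-8+o(1)}$. Thus almost surely, for all large $n$,
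$$|\Sigma_I(x)|\le5\sqrt{m\varepsilon}\,n\tau_n\quad\text{whenever }I\subset[1,2n],\ \ |I|F(x)(1-F(x))\le\varepsilon n/2.\tag{A.6}$$
The case $\varepsilon=1$ gives $\|G_n\|\le5\sqrt m\,\tau_n$ eventually.

Now let $\varepsilon<1/2$ and $n_j=\lfloor(1+\varepsilon)^j\rfloor$. By (A.6), the observations between $n_j$ and $n_{j+1}$ contribute $O(\sqrt\varepsilon)$ to both upper limits. It therefore suffices to consider $n=n_j$ and $(2n)^{-a}\le h\le1$. Every negative power of $n_j$ is summable.

For $G_n$, use a $\lceil\sqrt n\rceil$-grid with $v=1/4$ and $t=(1+\varepsilon)\sqrt m/2$. The union bound is $n^{1/2-(1+\varepsilon)^2/2+o(1)}$, so the Borel–Cantelli lemma applies.

For $T_h^wG_n$, choose $R$ such that $\int_{|u|>R}|w|\le\varepsilon$ and $F(1-F)\le\varepsilon/2$ outside $[-R,R]$. For $|x|>2R$, (A.6) gives $|T_h^wG_n(x)|\le C\sqrt\varepsilon\,\tau_n$. Translations and dilations are continuous in $L^1$, so there is $\gamma>0$ such that
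$$|T_h^wG_n(x)-T_{h'}^wG_n(x')|\le\varepsilon\|G_n\|\quad\text{if }|x-x'|\le\gamma h,\ \ |h-h'|\le\gamma h.$$
The region $|x|\le2R$, $(2n)^{-a}\le h\le1$ has a net of $O(n^a)$ points in this sense, with geometrically spaced bandwidths. Take $t=(1+\varepsilon)\sqrt{ma/2}$ on this net. The union bound is $n^{a-(1+\varepsilon)^2a+o(1)}$. Apply the Borel–Cantelli lemma and let $\varepsilon\to0$. ∎

**Lemma A.5.** *Let $f$ be continuous, $0<a<1/2$, $h\asymp n^{-a}$, $\|w\|_1=1$ and $0<\varepsilon<1/4$. For large $n$ there is a vector $(X_1,\dots,X_n)$ such that, for each $x$, the indicators $I(X_i\le x)$ are independent Bernoulli($F(x)$) variables, and*
$$P\big(\|T_h^wG_n\|\ge(\sqrt{a/2}-4\varepsilon)\tau_n\big)\to1.$$

*Proof.* Choose a Lipschitz function $\vartheta$, supported in some $[-R,R]$, with $\int\sin\vartheta(-u)\,w(u)\,du\ge1-\varepsilon$. Then $\int_{|u|>R}|w|\le\varepsilon$. Choose a nondegenerate compact interval $D$ on which $f>0$ and $s:=\sqrt{F(1-F)}\ge(1-\varepsilon)/2$. Place $L\asymp1/h$ disjoint cells $[x_J-Rh,x_J+Rh]$ in the middle third of $D$.

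Let $Z_0,\dots,Z_L$ be independent standard normal variables, with d.f. $\Phi$. If $x$ is in cell $J$ and $Z_0^2+Z_J^2\le9\log n$, put
$$Z(x)=Z_0\cos\vartheta\Big(\frac{x-x_J}h\Big)+Z_J\sin\vartheta\Big(\frac{x-x_J}h\Big).$$
Otherwise put $Z(x)=Z_0$. By rotation invariance, each $Z(x)$ is standard normal. The function $Z(\cdot)$ is either constant, or bounded by $3\sqrt{\log n}$ with Lipschitz constant at most $C\sqrt{\log n}/h$.

Put $z_j=Z(F^{-1}(j/(n+1)))$. Then $|z_{j+1}-z_j|\le C\sqrt{\log n}/(nh)$. Since $\Phi'(z)\le C(1+|z|)\min\{\Phi(z),1-\Phi(z)\}$,
$$|\Phi(z_{j+1})-\Phi(z_j)|\le\frac{C\log n}{nh}\min\{\Phi(z_j),1-\Phi(z_j)\}.\tag{A.7}$$

Let $B$ be binomial with parameters $n,u$, and put $H_j(u)=P(B\ge j)$. By log-concavity, $P(B=j)/P(B\ge j)$ is nondecreasing in $j$ and $P(B=j)/P(B\le j)$ is nonincreasing. At a mode, both ratios are at least $cn^{-1/2}$. Hence
$$H_j(u)-H_{j+1}(u)\ge cn^{-1/2}\min\{H_j(u),1-H_j(u)\}.\tag{A.8}$$

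Define $U_j=H_j^{-1}(\Phi(z_j))$. Since $a<1/2$, (A.7) and (A.8) give $H_{j+1}(U_j)\le\Phi(z_{j+1})$ for large $n$. Thus $U_1\le\dots\le U_n$. Also $P(U_j\le u)=H_j(u)$, so $\#\{j:U_j\le u\}$ is exactly binomial for each $u$. Let $(X_i)$ be an independent uniform random rearrangement of $(F^{-1}(U_j))$. Its indicators at any one level are exchangeable with a binomial sum, and hence independent.

For $x$ in a cell, put $u=F(x)$ and consider $j$ with $|j-nu|\le2\sqrt{n\log n}$. Then $z_j=Z(x)+o(1)$ uniformly. Binomial and normal tails are asymptotically equivalent at $o(n^{1/6})$ standard deviations (Feller 1968, Section VII.6), uniformly for $u$ in compact subsets of $(0,1)$. So
$$\Phi^{-1}(H_j(u))=\frac{nu-j}{\sqrt n\,s(x)}+o(1).$$
Since $U_j\le u$ exactly when $z_j\le\Phi^{-1}(H_j(u))$, it follows that $\sqrt nG_n(x)=-s(x)Z(x)+o(1)$ uniformly on the cells, provided $Z_0^2\le9\log n$.

With probability tending to one, $Z_0^2+Z_J^2\le9\log n$ for all $J$. On this event,
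$$\sqrt n\,\|T_h^wG_n\|\ge\frac{1-2\varepsilon}2\max_{J\ge1}|Z_J|-|Z_0|-\varepsilon\sqrt n\,\|G_n\|-o(1).$$
Finally, $\max_J|Z_J|/\sqrt{2a\log n}\to1$ in probability, and Hoeffding's inequality on an $n$-grid gives $P(\|G_n\|\le2\tau_n)\to1$. ∎

For the second construction, let $E_1,\dots,E_N$ be independent standard Cauchy variables. Independently, let $\Gamma$ be a centred Gaussian vector with unit variances and off-diagonal covariances $-\beta^2$, where $\beta^2=1/(2N)$. Put $Y_i=E_i+\Gamma_i$. The common d.f. $F_0$ does not depend on $N$, and its density is positive and satisfies (H2).

Fix a smooth function $\psi$ supported in $[-R,R]$, and $L\asymp1/h$ disjoint cells $C_J=[x_J-Rh,x_J+Rh]\subset[0,1]$. Draw a label $\omega$ independently of $(E,\Gamma)$. With probability $1-q$ let $\omega=0$. Otherwise let $\omega=(J,e)$ be uniform on $\{1,\dots,L\}\times\{-1,1\}$. Put
$$F_{(J,e)}(x)=F_0(x)+e\delta\psi\Big(\frac{x-x_J}h\Big),\qquad Q_\omega=F_\omega^{-1}\circ F_0,\qquad X_i=Q_\omega(Y_i).$$

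**Lemma A.6.** *There is $c_0>0$, depending only on $\psi$, such that if*
$$h\le c_0,\qquad \delta\le c_0h,\qquad \delta h\le c_0\beta,\qquad q\delta^2h\le c_0\beta^2,$$
*then $(X_1,\dots,X_N)$ is well defined, has marginal d.f. $F_0$, and is LNQD.*

*Proof.* The constants $c,C$ below do not depend on $c_0$ once it is small. Each $F_\omega$ is a d.f. with positive density, and $EF_\omega=F_0$. For $\omega=(J,e)$, the map $Q=Q_\omega$ is the identity off $C_J$, maps $C_J$ onto itself, and satisfies $c\le Q'\le C$ and $|Q(y)-y|\le C\delta$.

Take disjoint nonempty sets $A,B$ and positive weights, normalised so that $\sum_As_i=\sum_Bs_i=1$. Relabel so that $s_1$ is the largest weight in $A$. Put
$$U_\omega=\sum_As_iQ(Y_i),\qquad \widetilde U=s_1Q(Y_1)+\sum_{A\setminus\{1\}}s_iY_i,\qquad \overline U=s_1Y_1+\sum_{A\setminus\{1\}}s_iQ(Y_i),$$
and $V_\omega=\sum_Bs_iQ(Y_i)$. Let $\rho(x)=1/(1+x^2)$. A standard Cauchy variable plus an independent Gaussian variable with mean in $[-1,1]$ and variance at most $1$ has density $\asymp\rho$. This applies to $U_0=\sum_As_iY_i$.

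**Step 1: comparisons given $\Gamma$.** Fix any value of $\Gamma$. The $Y_i$ are then independent shifted Cauchy variables, and their densities change by a bounded factor over bounded distances. In particular, $Q(Y_1)$ and $Y_1$ have comparable densities. Hence so do $U_\omega$ and $\overline U$, and so do $\widetilde U$ and $U_0$.

Let $i\in A\setminus\{1\}$. Let $W$ be independent of $Y_i$ and contain $s_1Y_1$ or $s_1Q(Y_1)$ as an independent summand. Its density satisfies $g(y)\asymp g(x)$ for $|y-x|\le2s_1$. With $p_i=P(Y_i\in[0,1])$ we have $P(Y_i\in C_J)\le Chp_i$. Therefore
$$|P(W+s_iQ(Y_i)>x)-P(W+s_iY_i>x)|\le Cs_i\delta h\,p_i\,g(x).$$
For $0<\gamma\le1$, replacing $Y_i$ by $Y_i+\gamma$ raises $P(W+s_iY_i>x)$ by at least $cs_i\gamma p_ig(x)$, and replacing it by $Y_i-\gamma$ lowers it by at least that amount. Take $\gamma=C_1\delta h$ with $C_1$ large, and replace the summands one at a time. In the stochastic order $\preceq$,
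$$\widetilde U-\gamma\preceq U_\omega\preceq\widetilde U+\gamma,\qquad U_0-\gamma\preceq\overline U\preceq U_0+\gamma.\tag{A.9}$$
All these comparisons remain valid after averaging over any law of $\Gamma$.

**Step 2: covariance between labels.** Put $\Delta_\omega=P(U_\omega>x)-P(U_0>x)$ for a fixed label. By Step 1,
$$|\Delta_{(J,e)}|\le P(|\widetilde U-x|\le\gamma)+P(Y_1\in C_J,\ |U_0-x|\le C\delta)\le C\delta\rho(x)(h+\pi_J),$$
where the numbers $\pi_J=P(Y_1\in C_J\mid|U_0-x|\le C\delta)$ have sum at most $1$. Thus $E\Delta_\omega^2\le Cq\delta^2h\rho(x)^2$, and likewise for $V_\omega$. By the Cauchy–Schwarz inequality,
$$\operatorname{Cov}\big(P(U_\omega>x\mid\omega),\,P(V_\omega>y\mid\omega)\big)\le Cq\delta^2h\,\rho(x)\rho(y).\tag{A.10}$$

**Step 3: covariance given the label.** We may write $\Gamma_i=\Gamma_i'+\beta\zeta$ on $A$ and $\Gamma_i=\Gamma_i'-\beta\zeta$ on $B$, where $\Gamma_A'$, $\Gamma_B'$ and $\zeta\sim N(0,1)$ are independent Gaussian. The required covariance matrices $(1+\beta^2)\mathrm{Id}-2\beta^2\mathbf 1\mathbf 1^\top$ are positive definite because $2\beta^2N=1$.

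For fixed $\omega$, the variables $U_\omega$ and $V_\omega$ are independent given $\zeta$. The function $u(z)=P(U_\omega>x\mid\zeta=z)$ is nondecreasing, and $v(z)=P(V_\omega>y\mid\zeta=z)$ is nonincreasing. Raising $\zeta$ by $1$ raises $U_\omega$ by at least $c_1\beta$, for a constant $c_1>0$. For small $c_0$ we have $\gamma\le c_1\beta/4$, so Step 1 gives
$$\begin{aligned}u(1)-u(0)&\ge cP(x-c_1\beta<\overline U\le x\mid\zeta=0)\\&\ge cP(x-c_1\beta+\gamma<U_0\le x-\gamma\mid\zeta=0)\ge c\beta\rho(x).\end{aligned}$$
Similarly, $v(0)-v(1)\ge c\beta\rho(y)$. These bounds include the case $\omega=0$. Let $\zeta'$ be an independent copy of $\zeta$. The integrand below is nonpositive, so restricting it to $\{\zeta\ge1,\zeta'\le0\}$ gives
$$\operatorname{Cov}(u(\zeta),v(\zeta))=\tfrac12E\big[(u(\zeta)-u(\zeta'))(v(\zeta)-v(\zeta'))\big]\le-c\beta^2\rho(x)\rho(y).\tag{A.11}$$

By (A.10) and (A.11), the total covariance of $I(U_\omega>x)$ and $I(V_\omega>y)$ is nonpositive for small $c_0$. Thus the pair is NQD. So is the pair of their negatives, which covers negative weights. ∎

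**Proof of Theorems 1 and 2.** Apply Lemma A.4 with $w=k$ and $w=k'$, and use (A.3) and (A.4). ∎

**Proof of Theorem 3.** Concatenate independent blocks from Lemma A.5, of sizes $n_l$, and repeat every observation $m$ times consecutively. Let $\varepsilon_l\to0$, and take $w=k$ and $w=k'/\kappa$ alternately. In block $l$ use the bandwidth $h_{N_l}$, where $N_l=m(n_1+\dots+n_l)$. Choose $n_l$ so large that $N_{l-1}\le\sqrt{n_l}$ and the event in Lemma A.5 fails with probability at most $2^{-l}$.

An $m$-separated set contains at most one copy of each observation. Its indicators at any one level are therefore independent, and $(\mathrm D_1)$ holds. At time $N_l$, the earlier blocks change $G_{N_l}$ by $O(n_l^{-1/2})$, and $\tau_{n_l}\sim\sqrt m\,\tau_{N_l}$. The Borel–Cantelli lemma and (A.3) give the lower bounds. Theorems 1 and 2 give the upper bounds. For the last assertion, use $\|G_n\|\ge\|T_h^kG_n\|$ and let $a\uparrow1/2$. ∎

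**Proof of Theorem 4.** Let $E_i$ be independent standard Cauchy variables. Independently, let $\Gamma_i$ be a stationary standard Gaussian sequence with correlations $\varrho(j)$. Put $X_i=E_i$ if $\Gamma_i\le0$, and $X_i=ME_i$ otherwise. The marginal density is the average of two centred Cauchy densities, so it has the stated regularity.

Given $\Gamma$, the sums $U=\sum_As_iX_i$ and $V=\sum_Bs_iX_i$ over disjoint sets are independent and Cauchy. The scale of $U$ lies between $\sum_A|s_i|$ and $M\sum_A|s_i|$. Two centred Cauchy densities whose scales differ by a factor at most $M$ have ratio at most $M$. Hence $P(U>x\mid\Gamma)\le MP(U>x)$, and likewise for $\{U\le x\}$. Multiplying by the corresponding conditional probability for $V$ and averaging shows that $\{X_i\}$ is LENQD with constant $M$.

(a) Take $\varrho\equiv1$. The sequence is an equal mixture of two i.i.d. sequences. For nonnegative numbers,
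$$\frac{p_1p_1'+p_2p_2'}2\le2\cdot\frac{p_1+p_2}2\cdot\frac{p_1'+p_2'}2.$$
So any two events depending on disjoint sets of coordinates have joint probability at most twice the product of their probabilities. In particular $(\mathrm D_2)$ holds. Almost surely $\widehat F_n$ converges uniformly to the d.f. of $E_1$ or of $ME_1$, and neither is $F$. By Scheffé's lemma, no subsequence of $\hat f_n$ can then converge uniformly to $f$.

(b) Take $\varrho(j)=1/\log(e+|j|)$, which is positive definite by Pólya's criterion. Since $\varrho(j)\to0$, the Gaussian sequence is mixing, and so is $\{X_i\}$. Put $A_n=n^{-1}\sum_{i\le n}\operatorname{sign}\Gamma_i$. Conditional independence and (A.4) give
$$\widehat F_n(1)-F(1)=c_nA_n+O_P(n^{-1/2})+O(h_n^2),$$
where $c_n\to\{P(ME_1\le1)-P(E_1\le1)\}/2\ne0$.

Let $\bar\Gamma_n=n^{-1}\sum_{i\le n}\Gamma_i$ and $\sigma_n^2=E\bar\Gamma_n^2\ge\varrho(n)$. Since $(2/\pi)\arcsin\varrho\le\varrho$, we have $EA_n^2\le\sigma_n^2$. Also $E(A_n\bar\Gamma_n)=\sqrt{2/\pi}\,\sigma_n^2$. The variables $A_n\bar\Gamma_n/\sigma_n^2$ are thus uniformly integrable with constant positive mean. So $A_n/\sigma_n$ does not tend to zero in probability, which excludes every polynomial rate. ∎

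**Proof of Theorem 5.** (a) Indicators at distance at least $m$ have nonpositive covariance, so $E\Sigma_I(x)^2\le2m|I|F(x)(1-F(x))$. Let $n$ run through the powers of $2$, and put $\Sigma_n^*(x)=\max_{l\le n}|\Sigma_{[1,l]}(x)|$. Decomposing $[1,l]$ into dyadic intervals, as in the Rademacher–Menshov inequality, gives
$$E\Sigma_n^*(x)^2\le Cn\log^2n\;F(x)(1-F(x)).$$
On a $\lceil n^{1/3}\rceil$-grid, the maximum of $\Sigma_n^*$ exceeds $n^{2/3}\log^2n$ with probability $O(\log^{-2}n)$. This is summable over powers of $2$, and the first assertion follows. (The exponent $1/3$ also arises in Bobkov and Götze (2010), under functional inequalities.)

The tail condition gives $\int_{-n}^nF(1-F)\le C\log n$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\int_{-n}^n(\Sigma_n^*)^2\le n\log^6n$ eventually. Moreover,
$$\sup_{|y|>n}\Sigma_n^*(y)\le\#\{i\le n:|X_i|>n\}+nP(|X_1|>n).$$
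The right side has bounded mean, so almost surely it is eventually at most $\sqrt n$. For $n/2<l\le n$, the Cauchy–Schwarz inequality now yields
$$l\,\|T_h^wG_l\|\le\|w\|_2\,h^{-1/2}\sqrt n\log^3n+\|w\|_1\sqrt n.$$
Take $w=k$ and $w=k'$, and use (A.3) and (A.4).

(b) Choose $\psi$ so that $b_w=\int\psi(-u)w(u)\,du\ne0$ for both $w=k$ and $w=k'$. On the index blocks $(N,2N]$, $N=2^l$, use independent vectors from Lemma A.6 with
$$h=h_{2N},\qquad q=1/l,\qquad \delta=c_2(qNh)^{-1/2}.$$
The conditions of that lemma hold for small $c_2$ and all large $l$. Take the finitely many initial variables to be i.i.d. with d.f. $F=F_0$. Coordinatewise sums of independent NQD pairs are NQD (Lehmann 1966, Theorem 1), so the whole sequence is LNQD. The d.f. $F_0$ satisfies the tail condition.

Fix $w\in\{k,k'\}$ and put $n=2N$. Suppose that the current block has label $(J,e)$. By (A.3), the corresponding error, $(\widehat F_n-F)(x_J)$ or $h(\hat f_n-f)(x_J)$, equals
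$$P_J+e\delta b_w/2+R_n.$$
Here $P_J$ contains the bias and the earlier blocks and does not depend on $e$, while $R_n$ is the contribution of the current block centred at $F_\omega$. Given $\omega$, that block is pairwise NQD, by (A.11). Hence $E(R_n^2\mid\omega)\le\|w\|_1^2/N=o(\delta^2)$.

For at least one sign $e$ we have $|P_J+e\delta b_w/2|\ge\delta|b_w|/2$. So for large $l$, given the earlier blocks, the uniform error is at least $\delta|b_w|/4$ with probability at least $1/(4l)$. Since $\sum1/l=\infty$, Lévy's conditional Borel–Cantelli lemma shows that this happens infinitely often. As $\delta\asymp\sqrt{\log n/(nh_n)}$, both lower bounds follow. The last assertion follows from $\|\widehat F_n-F\|\le\|G_n\|+Ch_n^2$. ∎

**Proof of Theorem 6.** We have
$$\hat r_n-r=\frac{(\hat f_n-f)+r(\widehat F_n-F)}{1-\widehat F_n}.$$
On $(-\infty,d]$ the function $r$ is bounded, and $(1-F)/(1-\widehat F_n)\to1$ uniformly a.s. Apply Theorems 1 and 2, noting that $\tau_n=o(\tau_n/h_n)$. ∎

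**Proof of Theorem 7.** Since $f(\theta)-f(\theta_n)\le2\|\hat f_n-f\|\to0$, we have $\theta_n\to\theta$ a.s. As in (A.3) and (A.4),
$$\hat f_n'-E\hat f_n'=h_n^{-2}T_{h_n}^{k''}G_n,\qquad \|E\hat f_n'-f'\|\le\tfrac12\mu_2\|f'''\|h_n^2.$$
Because $\hat f_n'(\theta_n)=f'(\theta)=0$, Lemma A.4 gives, almost surely for large $n$,
$$\tfrac12|f''(\theta)|\,|\theta_n-\theta|\le|f'(\theta_n)|\le\|\hat f_n'-f'\|=O(\tau_nh_n^{-2}+h_n^2)=O\big((\log n/n)^{1/4}\big).\qquad∎$$
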